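\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Stability of stochastic approximation with adapted step sizes
via a single supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} A short proof is given of Kamal's theorem
that a state-dependent scaling of the step sizes stabilizes stochastic
approximation when a Lyapunov function decreases outside a bounded
set. The Lyapunov function is made constant on that set and multiplied
by an exponential weight. This produces a positive supermartingale,
and the theorem is read off from its convergence. The proof uses no
stopping times and no comparison with the limiting o.d.e., and it
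needs no additional hypothesis.

\section{Introduction}

The stochastic approximation recursion of Robbins and Monro
\cite{robbins} is commonly studied through its limiting ordinary
differential equation (o.d.e.); see \cite{benaim}, \cite{benveniste},
\cite{borkar}. The o.d.e.\ identifies the possible limits once the
iterates are known to be stable, that is, a.s.\ bounded. Kamal
\cite{kamal} showed that stability can be enforced by shrinking the
step size when the current iterate is large. His theorem allows the
drift and the noise variance to grow at any rate and asks only for
second moments of the noise. The Lyapunov function $W$ has to decrease
along the o.d.e.\ only where $W\geq M$, for some level $M$. The
conclusion is that the iterates converge a.s.\ to $\{W\leq M\}$.

The difficulty is that $W$ may increase below the level $M$, so the
iterates can start infinitely many excursions above it. The proof in
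\cite{kamal}, the only one we know of the theorem in this generality,
goes through six lemmas and a proposition. Moment bounds for stopped
iterates give recurrence, and a Gronwall comparison with the o.d.e.\
over successive random time windows shows that recurrent iterates are
eventually trapped. The same two stages appear in the recent work
\cite{paul} on biased recursions. Andrieu and Vihola
\cite[Section~2]{andrieu}, following
\cite[Theorem~17, p.~239]{benveniste}, prove related results without
the o.d.e. They decompose the path at its last exits from a level set,
under conditions on the noise series that are verified separately.

Short martingale proofs are available under stronger hypotheses. When
$W$ decreases everywhere there is the classical method of Gladyshev
\cite{gladyshev} and of Robbins and Siegmund \cite{siegmund}; see
\cite{vidyasagar} for a recent account. The closest work in method is
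that of Liu, Xie and Zhang \cite[Section~3]{liu}. They treat a process
$z_n\geq0$ with negative drift above a level $B$ by applying the
Robbins--Siegmund theorem to $((z_n-B)^+)^2$. They assume a pathwise
bound on the increments of $z_n$, which is not available here. In fact
$((W-M)^+)^2$ may have infinite mean after one step
(Example~\ref{example}).

We prove Kamal's theorem from one Taylor expansion and the convergence
theorem for nonnegative supermartingales. We replace $W$ by a function
that is constant on $\{W\leq M\}$ and equals $W$ minus a constant far
away. By the first property, a step out of $\{W\leq M\}$ has only a
second order cost, so excursions need no separate treatment. By the
second, two moments of the noise are enough. We then put the
accumulated drift in an exponential weight, so that boundedness and
convergence come from the same limit.

The ingredients have precedents. Flattening below a level is the idea
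used in \cite{liu}, and composing a Lyapunov function with a scalar
function is an old device \cite[p.~239]{benveniste}. The Taylor
estimate is the usual one, as in \cite{kamal}, \cite{vidyasagar}. The
weight is a variant of the discounting in the proof of the
Robbins--Siegmund theorem, which we do not otherwise use. Our
contribution is to combine them so that both stages of the original
proof disappear.

\section{Preliminaries}

The unmodified recursion in $\mathbb R^d$ and its o.d.e.\ are
\begin{align}
x_{n+1} &= x_n + a(n)[h(x_n)+M_{n+1}], \label{SA}\\
\dot x(t) &= h(x(t)). \label{ode}
\end{align}
The scheme of \cite{kamal} divides the step size by a function $g$ of
the current state:
\begin{equation}
y_{n+1} = y_n + a^\omega(n)[h(y_n)+M_{n+1}], \qquad
a^\omega(n):=a(n)/g(y_n). \label{MSA}
\end{equation}
Thus (\ref{SA}) is the case $g\equiv1$. Let
$\mathcal F_n:=\sigma(y_0,M_1,\ldots,M_n)$. No moment condition is
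placed on $y_0$. The following are the assumptions of \cite{kamal}.

\begin{itemize}
\item[\textbf{(A1)}] The drift $h:\mathbb R^d\to\mathbb R^d$ is
Lipschitz on bounded sets.

\item[\textbf{(A2)}] The numbers $a(n)\geq0$ satisfy
$\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.

\item[\textbf{(A3)}] Each $M_{n+1}$ is square integrable, and a.s.
\[
\mathbb E[M_{n+1}\mid\mathcal F_n]=0, \qquad
\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\leq f(y_n),
\]
where $f:\mathbb R^d\to[0,\infty)$ is measurable and locally bounded.

\item[\textbf{(A4)}] The function $W:\mathbb R^d\to[0,\infty)$ is
$C^1$ and tends to $\infty$ as $\|y\|\to\infty$. For some $M>0$ we
have $h\cdot\nabla W<0$ on $\{W\geq M\}$.

\item[\textbf{(A5)}] The function $W$ is $C^2$ and its Hessian is
bounded.
\end{itemize}

Throughout, $g:\mathbb R^d\to[1,\infty)$ is any measurable, locally
bounded function such that
\begin{equation}
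\sup_{y:\,W(y)\geq M}\ \frac{\|h(y)\|^2+f(y)}{g(y)^2\,W(y)}<\infty.
\label{g}
\end{equation}

\begin{remark}
\label{choice}
This covers every scaling allowed in \cite{kamal}. There one fixes
$N\in(M,\infty]$ and takes $g\geq1$ with $g^2\geq(\|h\|^2+f)/W$ on
$\{W>N\}$. For finite $N$, the ratio in (\ref{g}) is then at most $1$
on $\{W>N\}$, and it is bounded on the compact set
$\{M\leq W\leq N\}$. The value $N=\infty$ is allowed only when
(\ref{g}) already holds with $g\equiv1$. In both cases we are free to
take $g=1$ on $\{W\leq N\}$.
\end{remark}

Write $H^m:=\{W<m\}$, with closure $\bar H^m$. If $W(y)=M$, then
\textbf{(A4)} gives $W(y+th(y))<M$ for small $t>0$. Hence
\[
\bar H^M=\{W\leq M\},
\]
a compact set. Convergence to a set means that the distance to it
tends to zero.

The stability proof quotes one probabilistic result, Doob's theorem
that a nonnegative supermartingale converges a.s.\ to a finite limit
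\cite[Chapter~II]{neveu}.

\section{A flattened Lyapunov function}

Fix a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that vanishes exactly
on $[0,M]$ and equals $1$ on $[M+1,\infty)$. For instance, let
$\chi(t)=\sin^2(\pi(t-M)/2)$ on $[M,M+1]$. Define
\[
V(y):=1+\int_0^{W(y)}\chi(t)\,dt, \qquad
r(y):=\frac{-h(y)\cdot\nabla V(y)}{g(y)\,V(y)}.
\]
Then
\begin{equation}
V\geq1, \qquad W\leq V+M, \qquad \{V=1\}=\bar H^M. \label{V}
\end{equation}
Since $\nabla V=\chi(W)\nabla W$, the numerator of $r$ is continuous,
zero on $\bar H^M$, and positive elsewhere by \textbf{(A4)}. The
denominator is positive and locally bounded. Therefore
\begin{equation}
r\geq0, \qquad \inf_K r>0 \ \text{ for every compact }
K\subset\{V>1\}. \label{r}
\end{equation}

\begin{lemma}
\label{onestep}
Assume \textbf{(A1)}--\textbf{(A5)}. There is a constant $c\geq0$ such
that for all $n$, a.s.,
\[
\mathbb E[V(y_{n+1})\mid\mathcal F_n]\leq
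V(y_n)\exp\left(-a(n)r(y_n)+c\,a(n)^2\right).
\]
\end{lemma}

\begin{proof}
The function $V$ is $C^2$, and $V-W$ is constant outside the compact
set $\{W\leq M+1\}$. So the Hessian of $V$ is bounded, by
\textbf{(A5)}, and for some constant $L\geq0$,
\[
V(y+u)\leq V(y)+u\cdot\nabla V(y)+L\|u\|^2
\quad\text{for all } y,u\in\mathbb R^d.
\]
Put $y=y_n$ and $u=a^\omega(n)[h(y_n)+M_{n+1}]$, and condition on
$\mathcal F_n$. (This is legitimate because all terms are integrable
on each of the $\mathcal F_n$-events $\{\|y_n\|\leq R\}$.) By
\textbf{(A3)},
\[
\mathbb E[V(y_{n+1})\mid\mathcal F_n]\leq
V(y_n)\left(1-a(n)r(y_n)
+L\,a(n)^2\,\frac{\|h(y_n)\|^2+f(y_n)}{g(y_n)^2\,V(y_n)}\right).
\]
The function $(\|h\|^2+f)/(g^2V)$ is bounded on the compact set
$\bar H^M$ because $g,V\geq1$. It is bounded elsewhere by (\ref{g}),
because $W\leq(M+1)V$ by (\ref{V}). Now use $1+t\leq e^t$.
\end{proof}

\section{A supermartingale proof of stability}

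We can now prove the main theorem of \cite{kamal}.

\begin{theorem}[Kamal]
\label{main}
Assume \textbf{(A1)}--\textbf{(A5)}. Then, almost surely,
$\sup_n\|y_n\|<\infty$ and $y_n\to\bar H^M$.
\end{theorem}

\begin{proof}
With $c$ as in Lemma~\ref{onestep}, set
\[
S_n:=\sum_{k<n}a(k)r(y_k), \qquad
Z_n:=\frac{V(y_n)}{V(y_0)}\exp\Big(S_n-c\sum_{k<n}a(k)^2\Big).
\]
Since $S_{n+1}$ is $\mathcal F_n$-measurable, the lemma says that
$\mathbb E[Z_{n+1}\mid\mathcal F_n]\leq Z_n$. Thus $(Z_n)$ is a
positive supermartingale with $Z_0=1$. By Doob's theorem and
$\sum_k a(k)^2<\infty$,
\[
V(y_n)\,e^{S_n} \text{ converges a.s.\ to a finite limit.}
\]

Fix a sample path on which this holds. As $V\geq1$, the nondecreasing
sequence $S_n$ is bounded, so it converges. Hence $V(y_n)$ has a finite
limit $v\geq1$, and $(y_n)$ is bounded because $W\leq V+M$.

If $v>1$, then $y_n$ eventually stays in the compact set
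$\{(1+v)/2\leq V\leq 2v\}$. Then (\ref{r}) and $\sum_k a(k)=\infty$
give $S_n\to\infty$, a contradiction. So $v=1$, and every limit point
of the bounded sequence $(y_n)$ lies in $\{V=1\}=\bar H^M$.
\end{proof}

\begin{remark}
The proof used only the continuity of $h$, not the Lipschitz property.
It also gives a bound on the whole path. We have
$W(y_n)-M\leq V(y_0)Z_n\exp(c\sum_k a(k)^2)$, and the maximal
inequality for nonnegative supermartingales \cite[Chapter~II]{neveu}
gives $\mathbb P[\sup_n Z_n>t]\leq1/t$. So for every $\lambda>0$,
\[
\mathbb P\Big[\sup_n W(y_n)>M+\lambda V(y_0)\Big]
\leq\frac1\lambda\exp\Big(c\sum_k a(k)^2\Big).
\]
\end{remark}

The further conclusions of \cite{kamal} follow from Theorem~\ref{main}
in the same way as they do there. We include the deductions for
completeness.

\begin{proposition}
\label{steps}
Assume \textbf{(A1)}--\textbf{(A5)}. Then
$\sum_n a^\omega(n)=\infty$ a.s. If $g=1$ on $H^N$ for some $N>M$, as
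in Remark~\ref{choice}, then a.s.\ $a^\omega(n)=a(n)$ for all large
$n$.
\end{proposition}

\begin{proof}
By Theorem~\ref{main}, a.s.\ the sequence $g(y_n)$ is bounded and
$\limsup_n W(y_n)\leq M$. The first fact and \textbf{(A2)} give the
first claim. The second fact puts $y_n$ in $H^N$ for all large $n$.
\end{proof}

To locate the limit set inside $\bar H^M$ we use, as \cite{kamal}
does, Bena\"{\i}m's theorem on bounded iterates. A nonempty compact
invariant set $A$ of a flow $\Phi$ is \emph{internally chain
transitive} if, for all $p,q\in A$ and $\epsilon,T>0$, there are
$k\geq1$, points $p=p_0,\ldots,p_k=q$ of $A$ and times $t_i\geq T$
with $\|\Phi_{t_i}(p_i)-p_{i+1}\|<\epsilon$ for $0\leq i<k$. We need
the following deterministic case of
\cite[Proposition~4.1 and Theorem~5.7]{benaim}.

\begin{quote}
Let $F$ be a bounded Lipschitz vector field on $\mathbb R^d$, and let
$(z_n)$ be a bounded sequence with
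$z_{n+1}=z_n+\gamma_n[F(z_n)+u_{n+1}]$. Suppose that $\gamma_n\geq0$,
$\gamma_n\to0$, $\sum_n\gamma_n=\infty$, and that
$\sum_n\gamma_nu_{n+1}$ converges. Then the set of limit points of
$(z_n)$ is internally chain transitive for the flow of $F$.
\end{quote}

\begin{theorem}
\label{limit}
Assume \textbf{(A1)}--\textbf{(A5)}. Then a.s.\ $(y_n)$ converges to
an internally chain transitive set of (\ref{ode}). The same holds for
the unmodified iterates (\ref{SA}), with \textbf{(A3)} read along
$(x_n)$, provided that $(\|h\|^2+f)/(1\vee W)$ is bounded.
\end{theorem}

\begin{proof}
For each integer $R\geq1$, the partial sums of
$\sum_n\mathbb I\{\|y_n\|\leq R\}a^\omega(n)M_{n+1}$ form a martingale
with second moments at most
$\sup_{\|y\|\leq R}f(y)\cdot\sum_n a(n)^2$. So they converge a.s.
Since $(y_n)$ is a.s.\ bounded, $\sum_n a^\omega(n)M_{n+1}$ converges
a.s.\ as well. Also $a^\omega(n)\leq a(n)\to0$, and
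$\sum_n a^\omega(n)=\infty$ a.s.\ by Proposition~\ref{steps}.

Fix a bounded sample path with these properties. Let $F=\psi h$, where
$\psi$ is smooth, compactly supported, and equal to $1$ on a
neighbourhood of the closure of the path. By the quoted result, the
set of limit points of $(y_n)$ is internally chain transitive for $F$.
This set is invariant for $F$, and $F=h$ near it, so the two flows
coincide on it. A bounded sequence converges to its set of limit
points, which proves the first claim.

Under the last hypothesis, $g\equiv1$ satisfies (\ref{g}), and the
second claim is a case of the first.
\end{proof}

The last hypothesis is implied by the corresponding one in the arXiv
version of \cite{kamal}, which has $1\wedge W$ in the denominator.

\begin{example}
\label{example}
Let $d=1$, $h(y)=y-y^3$, $a(n)=1/(n+1)$ and $y_0=0$. Let the $M_n$ be
i.i.d.\ with mean $0$, variance $1$ and infinite fourth moment. All
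the assumptions hold with $W(y)=y^2$, $M=2$, $f\equiv1$ and
$g(y)=1\vee(y^2/3)$. So a.s.\ $y_n\to[-\sqrt2,\sqrt2]$, and only
finitely many step sizes are altered. Here $y_1=M_1$, so
$\mathbb E[((W(y_1)-M)^+)^2]=\infty$. This is why $V$ was chosen to
grow like $W$ and not like $W^2$.
\end{example}

\end{document}
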